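# Targeted Optimality, Safety, and Convergence in Mixed Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Stone's algorithm *CMLeS* learns a best response in a repeated game provided that all other agents have bounded memory. They left open the case of a mixed population of learners, memory-bounded agents and arbitrary agents. This paper gives one algorithm for every such population. It knows neither who is of which kind nor any bound on the memory. Each learner nevertheless earns, on average, nearly as much as it could guarantee if it knew the strategies of all the non-arbitrary agents. The learning time is nearly linear in the number of feasible histories, and is optimal in the worst case up to logarithmic factors.

## 1. Introduction

An agent that learns among other agents should exploit those it can predict, protect itself from those it cannot, and reach an equilibrium with its own kind. In repeated matrix games these aims are called targeted optimality, safety and convergence.

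Chakraborty and Stone (2010) address all three with *CMLeS*. Their main result (their Theorem 3.2) assumes that all other agents are *adaptive*: they react to the last $K$ joint actions, where $K$ is at most a known $K_{max}$. It gives a payoff within $\epsilon+L(\delta)$ of the best response, in time polynomial in $1/\epsilon$, $\ln(1/\delta)$ and $\lambda^{-Size(K+1)}$. Here $L(\delta)$ is a residual loss, $\lambda$ is the opponents' least positive action probability, and $Size(k)$ counts the feasible histories of length $k$.

One unpredictable agent voids this guarantee. Suppose agent 1 is paid for matching agent 2, who alternates between two actions. Agent 3 affects nobody's payoff, but follows no bounded-memory rule. Then *CMLeS* promises agent 1 only the maximin payoff $1/2$, although 1 is available. Chakraborty and Stone name such mixes as future work.

We measure each learner against its *robust value*. This is the best $\gamma$-discounted payoff it could guarantee from the current history against the arbitrary agents, while the adaptive agents and the other learners keep their strategies. Suppose there are $n$ agents with at most $A$ actions each. With probability $1-\delta$, our algorithm brings every learner's average payoff to at least its average robust value minus $\epsilon$, at all times

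$$T\;\ge\;\tilde O\!\left(\frac{nA\,Size(K)}{(1-\gamma)\,\epsilon^2}\right).\tag{1}$$

This is Theorem 4.3. The three classical criteria are its extreme cases:

1. **Targeted optimality:** if all others are adaptive, the robust value is the best-response value.
2. **Safety:** if all others are arbitrary, it is the maximin value.
3. **Convergence:** if no agent is arbitrary, attaining it puts the learners in approximate Nash equilibrium at most rounds.

### 1.1. Related work

Bowling and Veloso (2001) and Conitzer and Sandholm (2007) combine convergence with optimality against stationary opponents. Powers et al. (2007) treat a prescribed class of adaptive opponents. They also consider mixed populations, under a group criterion, guarded optimality, which differs from our individual one. The journal version of *CMLeS* (Chakraborty & Stone, 2014) keeps a known memory bound and promises the security value against other populations.

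When all opponents are adaptive, the problem is one of selecting a state representation (Maillard et al., 2013). Removing $\lambda$ is then not new in itself; see Zamir et al. (2026) for a known state space. The closest result for unknown memory is due to Masoumian and Wright (2024). For two agents and bias span $b$, they obtain regret $\tilde O(K_{max}(bA^{2K+1})^{3/2}\sqrt T)$, given upper bounds on $K$ and $b$.

Against an adversary, Wei et al. (2017) learn zero-sum stochastic games with a known state space. Their regret is of order $\sqrt T$ under irreducibility and $T^{2/3}$ under a diameter condition. Appel and Kosoy (2025) attain the maximin value of incomplete models for one episodic learner. Sun and Wang (2026) study cooperative teams with hidden Byzantine members. Our notion of convergence, equilibrium of continuation play, follows Kalai and Lehrer (1993) and Leike et al. (2016).

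We borrow several ideas:

- Hypotheses act as traders with limited funds, as in Kosoy (2017) and Oesterheld et al. (2023). This is related to regret balancing (Pacchiano et al., 2020).
- Expectations are replaced by hedges, as in Shafer and Vovk (2001).
- Plans are optimistic equilibria (Liu et al., 2021) of a robust stochastic game (Kardeş et al., 2011), obtained by a fixed-point argument like Fink's (1964).
- We use the doubling rule of Jaksch et al. (2010), the discounted regret of Liu and Su (2020), and a one-step form of the total-variance argument (Azar et al., 2017).

### 1.2. Contributions

We improve on these results in four ways.

1. Targeted optimality extends to every mix of learners, adaptive agents and colluding arbitrary agents. To our knowledge this is the first such guarantee with unknown memory.
2. The time (1) is nearly linear in $Size(K)$ instead of exponential in $Size(K+1)$. Theorem 5.1 gives a matching lower bound.
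3. There is no $K_{max}$, no $\lambda$ and no residual loss. Opponents such as grim trigger are allowed, since values are measured from the current history.
4. A single-learner version has undiscounted regret $\tilde O(nA\,Size(K)\,b\sqrt T)$ in any mixed population, knowing nothing about $K$ or $b$. In the setting of Masoumian and Wright, this lowers their exponent $3/2$ to 1.

Our guarantees concern averages over rounds. Our convergence is to approximate equilibrium of the discounted game, so it does not replace the exact convergence of *CMLeS* to a chosen stage equilibrium in pure self-play. Like *CMLeS*, we assume a common equilibrium solver. We bound rounds of play, not computation.

Section 2 gives definitions, Sections 3 and 4 give the algorithms, and Section 5 gives the lower bound.

## 2. Background and Concepts

There are $n\ge2$ agents. Agent $i$ has an action set $A_i$ with $2\le|A_i|\le A$, and a payoff $u_i:\mathbf A\to[0,1]$, where $\mathbf A=\prod_jA_j$. The game is known and all actions are observed. We write $a_t$ for the joint action in round $t$, and $h_t$ for the history before it. A *$k$-history* $s$ is a sequence of $k$ joint actions. The $k$-history $s\cdot a$ is obtained by appending $a$ and dropping the oldest entry.

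A *population* is a partition of the agents into three sets.

- The *learners* $C\ne\emptyset$ run our algorithm with common inputs.
- Each *adaptive* agent $j\in M$ draws its action, from round $K+1$ on, from a distribution $\pi_j(s)$ determined by the current $K$-history $s$.
- The *arbitrary* agents $Z$ follow any joint strategy, which may be chosen with knowledge of everyone else's.

Given $h_t$, the actions of the members of $C\cup M$ and the joint action of $Z$ are independent. A known group of adaptive agents that randomizes jointly can be treated as one agent.

A $K$-history is *feasible* if it can occur when $M$ follows its strategies and the others play freely. Let $S=Size(K)$ be the number of these. Since $C\neq\emptyset$, we have $S\ge2^K$.

**Definition 1.** Let $\gamma\in[0,1)$ and $H=1/(1-\gamma)$. The *robust value* of $i\in C$ is

$$V_i^*(h_t)=\sup_{\sigma_i}\inf_{\sigma_Z}\;E\Big[(1-\gamma)\sum_{m\ge0}\gamma^mu_i(a_{t+m})\;\Big|\;h_t\Big].$$

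Here $i$ and $Z$ use arbitrary continuation strategies $\sigma_i$ and $\sigma_Z$, the agents in $M$ follow their strategies, and the other learners continue to run the algorithm.

Our algorithms take a confidence $\delta\in(0,1)$ and tolerances $\epsilon_0,\epsilon_1,\ldots\in(0,1]$. For $b\ge1$ put

$$L_r=\ln\frac{4n^216^r}{\delta},\qquad \Phi_r(b)=\epsilon_r2^r+\frac{20000\,nASb\,L_r^4}{\epsilon_r},\qquad \Phi(T,b)=\sum_{0\le r\le\log_2T}\Phi_r(b).$$

All upper bounds are stated through $\Phi$. Two choices of tolerances are of interest, where $\tilde O$ hides logarithmic factors.

- If $\epsilon_r=\epsilon/4$, then $\Phi(T,b)\le\epsilon T$ for all $T\ge\tilde O(nASb/\epsilon^2)$.
- If $\epsilon_r=2^{-r/2}$, then $\Phi(T,b)=\tilde O(nASb\sqrt T)$.

For $\theta>0$ let $\rho_\theta(z)=(e^{\theta z}-1)/\theta$. This function is convex, strictly increasing, zero at zero, and at least $-1/\theta$. Also,

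$$\rho_\theta(z)\le z+\theta z^2\quad\text{and}\quad|\rho_\theta(z)|\le2|z|\qquad\text{when }|\theta z|\le1.\tag{2}$$

Let $D(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. We use three standard facts.

**Fact 1.** Let $X_t$ be bounded and $\mathcal G_{t+1}$-measurable for a filtration $(\mathcal G_t)$. With probability at least $1-e^{-L}$, all partial sums of $X_t-E[\rho_\theta(X_t)\mid\mathcal G_t]$ are at most $L/\theta$. This is Ville's inequality, since $Ee^{\theta X}=1+\theta E\rho_\theta(X)\le e^{\theta E\rho_\theta(X)}$.

**Fact 2.** If $q$ is the empirical law of $\nu$ independent draws from a law $p$ on at most $A$ points, then $\Pr(D(p,q)>x)\le(\nu+1)^Ae^{-\nu x}$. This follows from $D(p,q)\le KL(q\|p)$ and Theorem 11.2.1 of Cover and Thomas (2006).

**Fact 3** (Shapley, 1953). A finite zero-sum discounted stochastic game has a value $v$, and $v(s)=\max_y\min_zE[u+\gamma v(s')]$. Here $y$ is a mixed action of the maximizer, $z$ is an action of the minimizer, and $s'$ is the next state.

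## 3. Insured Learning (*InL*)

This section builds the mechanism shared by both algorithms and applies it to a single learner.

### 3.1. Overview

*InL* never classifies the other agents. It plans against their worst joint action, but it may buy fictitious insurance. Each hypothesis about each agent is represented by an insurer, which sells contracts on that agent's next action at prices reflecting the hypothesis. An insurer that pays out too much is closed.

The analysis has two halves. Insurers have small budgets, so real payoffs cannot fall far below insured payoffs. Correct insurers stay open, and their contracts let the learner replace the worst case by an expectation over the predictable agents.

*Epoch* $r\geq 0$ consists of rounds $2^r,\ldots,2^{r+1}-1$. Everything is reset at its start. Within it, the *state* $s_t\in\mathbf A^r$ is the current $r$-history, and we set

$$L=L_r,\qquad B=\frac{\epsilon_r2^r}{2nL^2},\qquad\eta_0=\frac{7AL^2}{B}.$$

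Note that $L\ge2(r+1)$. The epoch is divided into *phases*, each with a fixed plan.

### 3.2. Model selection

**Insurers.** An insurer is a triple $\alpha=(j,k,\eta)$ consisting of an agent $j$, a model $k\in\{0,\ldots,r\}\cup\{*\}$, and a *rate* $\eta\in\{\eta_0,2\eta_0,4\eta_0,\ldots,2^r\eta_0\}$. At each state $s$ it has a *quote* $q_\alpha(s)$, which is a distribution on $A_j$, and a *radius* $d_\alpha(s)$.

- If $k$ is a number, consider the rounds of the epoch, before the current phase, whose $k$-history was the length-$k$ suffix of $s$. Let $\nu$ be their number and $\nu^+=\max(1,\nu)$. The quote is the empirical law of $j$'s actions in these rounds, or uniform if $\nu=0$. The radius is $AL/\nu^+$.
- The model $*$ says that $j$ follows the current plan. The quote is $j$'s planned mixed action $x_j(s)$, and the radius is 0.

**Contracts.** A contract between $\alpha$ and an agent $i\ne j$ is a function $f$ of $a_{-i}$ with $|f|\le1/(2\eta)$. Its *payout* at $s$, which may be negative, is

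$$\varphi_\alpha(s,f;a_{-i})=f(a_{-i})-E_{q_\alpha(s)}\,\rho_{2\eta}(f)+\frac{2d_\alpha(s)}{\eta}.$$

The expectation resamples $j$'s action and keeps the others fixed. The second term is the price and the third is an exploration bonus. The zero contract has a nonnegative payout, and no payout exceeds $(1+2AL)/\eta$.

**Plans.** A plan names a set of open insurers as being *in use*. Let $y$ be a mixed action of $i$, let $f=(f_\alpha)$ be contracts with the insurers in use that have $j\neq i$, and let $\Delta:\mathbf A\to\mathbb R$. Define

$$I_i(s,y,f,\Delta)=\min_{a_{-i}}\Big\{\sum_\alpha\varphi_\alpha(s,f_\alpha;a_{-i})-E_{a_i\sim y}\,\rho_{\eta_0}\big(-\Delta(a_i,a_{-i})\big)\Big\}.\tag{3}$$

This is continuous in $(y,f,\Delta)$ and the quotes, and concave in $(y,f)$. It increases strictly if $\Delta$ increases strictly everywhere. It is nonnegative if $f=0$ and $\Delta\ge0$.

A plan is made for a set of agents that includes $C$. For each such $i$ and each state $s$, it specifies a mixed action $x_i(s)$, contracts $f_i(s)$, and a *surplus* $\Delta_{i,s}:\mathbf A\to\mathbb R$. The plan is *covered* if $I_i(s,x_i(s),f_i(s),\Delta_{i,s})\ge0$ for all these $i$ and $s$.

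Each insurer keeps one balance per agent. After a round, an insurer in use *calls* in either of two cases:

- one of its balances exceeds $B$;
- $k$ is a number, and that round's $k$-history has now been visited $\nu^+$ times in this phase.

**Algorithm 1: one epoch, as run by learner $i$**

```
1  open all insurers and set all balances to 0
2  repeat, stopping as soon as the epoch ends      (one pass is a phase)
3      compute a covered plan from the history
4      repeat                                      (active rounds)
5          play x_i(s_t) and observe a_t
6          add each contract's payout to the corresponding balance
7      until some insurer in use calls
8      each calling insurer adds a fee L/η to all its balances,
         and closes if one of them now exceeds B
9      keep playing x_i for P rounds, without payouts      (pause)
```

In this section $P=0$. Lemmas 3.1–3.4 hold for any $P$ and any deterministic rule in line 3 that the learners share.

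**Theoretical underpinnings.** We first bound the payouts of an insurer whose quote is close to the truth.

**Lemma 3.1.** *If $D(p,q_\alpha(s))\le d_\alpha(s)$, then every contract satisfies, at every $a_{-i}$,*

$$f-E_p\,\rho_{4\eta}(f)\;\le\;\varphi_\alpha\;\le\;f-E_p\,\rho_\eta(f)+6d_\alpha(s)/\eta.$$

PROOF. Let $\theta f\le1$ and $w=e^{\theta f}-1\le2$. For any $p$ and $q$ we have $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$. By Cauchy–Schwarz, with $D=D(p,q)$,

$$E_qw-E_pw\le2D+2\sqrt{D\,E_pw^2}\le4D+\tfrac12E_pw^2.$$

Since $w+w^2/2=\theta\rho_{2\theta}(f)$, this gives $E_q\rho_\theta(f)\le E_p\rho_{2\theta}(f)+4D/\theta$. Taking $\theta=2\eta$ proves the lower bound. Taking $\theta=\eta$ and exchanging $p$ and $q$ proves the upper bound. □

Fix $b\ge1$. Call epoch $r$ *long* if $\Phi_r(b)<2^r$. Other epochs need no analysis, since each regret considered below is at most 1 per round. In a long epoch $S\le2^r$, so $K\le r$ and there is a rate $\eta^*\in[S\eta_0,2S\eta_0)$. Put $\xi=680\eta^*b$. Since $\eta_0=14nAL^4/(\epsilon_r2^r)$,

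$$\epsilon_r2^r+\xi2^r\le\Phi_r(b),\qquad\xi\le1,\qquad L/\eta_0\le\epsilon_r2^r/8.\tag{4}$$

The *correct* insurers are $(j,K,\eta^*)$ for $j\in M$ and $(j,*,\eta^*)$ for $j\in C$. Let $p_j(s)$ be the law of $j$'s action at $s$, given by $\pi_j$ or $x_j$ respectively. A correct insurer is *accurate* if $D(p_j(s),q_\alpha(s))\le d_\alpha(s)$ for all $s$.

**Lemma 3.2.** *In a long epoch, the following hold with probability at least $1-\delta2^{-r-1}$.*

*(a) Every correct insurer is accurate in every phase and never closes.*

*(b) For every $i\in C$ and every round $T$ of the epoch,*

$$-\sum_{\text{active }t\le T}\Delta_{i,s_t}(a_t)+\mathrm{Fees}(T)+\frac{3L}{\eta_0}\le\epsilon_r2^r,$$

*where the sum is within the epoch, and $\mathrm{Fees}(T)$ totals the epoch's fees up to $T$, counting each once.*

PROOF. Insurers with model $*$ are always accurate. So are quotes with $\nu=0$, since $D\le2$. For $j\in M$, the actions at successive visits to a given $K$-history can be realized as an initial segment of an i.i.d. sequence. By Fact 2, accuracy fails for a given agent, feasible $K$-history and count $\nu<2^r$ with probability at most $(2^re^{-L})^A\le2^re^{-L}$. The total failure probability is at most $n8^re^{-L}$.

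For $j\in C\cup M$, let $\mathcal G_t$ be generated by $h_t$ and $a_{t,-j}$. Given $\mathcal G_t$, the action of $j$ has law $p_j(s_t)$. We apply Fact 1 once for each pair $(i,j)$.

- For $i\ne j$, take $\theta=\eta^*$, and let $X_t$ be the realized value $f(a_{t,-i})$ of $i$'s contract with $j$'s correct insurer.
- For $i=j\in C$, take $\theta=\eta_0$ and $X_t=-\Delta_{i,s_t}(a_t)$.

Set $X_t=0$ in pauses and when the contract in question is absent. All these events and accuracy hold together, except with probability at most $2n^28^re^{-L}=\delta2^{-r-1}$.

(a) Consider the correct insurer of $j\in M$. Suppose an active round in which it is in use is the $m$-th visit of the epoch to its $K$-history. The calling rule gives $m\le2\nu^+$. The radii in such rounds therefore sum to at most

$$AL\cdot S\sum_{m\le2^r}\frac2m\le ASL^2.$$

By Lemma 3.1 and Fact 1, its cumulative payout to any agent never exceeds $(L+6ASL^2)/\eta^*$.

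A call caused by a count raises that count from $\nu$ to $\max(1,2\nu)$. So there are at most $S(r+1)$ such calls, with fees at most $SL^2/(2\eta^*)$. At the first moment a balance exceeded $B$, these would be the only fees charged. That balance would then be at most $7ASL^2/\eta^*\le B$, a contradiction. For $j\in C$ the same argument applies without radii or fees.

(b) Every open insurer starts each active round with balances at most $B$. Hence no balance ever exceeds $B+(1+2AL+L)/\eta_0\le2B$. There are $n(r+1)(r+2)\le nL^2/2$ insurers. So the payouts to $i$ plus $\mathrm{Fees}(T)$ total at most $nL^2B=\epsilon_r2^r/2$.

Plans are covered, so in an active round the total payout to $i$ is at least $E[\rho_{\eta_0}(-\Delta_{i,s_t}(a_t))\mid h_t,a_{t,-i}]$. By Fact 1, $-\sum\Delta_{i,s_t}(a_t)$ exceeds the payouts to $i$ by at most $L/\eta_0$. Now use the last inequality of (4). □

### 3.3. Action selection

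Insurance costs a premium proportional to a second moment. The next lemma pays this premium by making a value function slightly convex. Write

$$U(w)=w+\kappa w^2,\qquad\kappa=136\eta^*.$$

Then $\kappa b=\xi/5\le1/5$, and $w\le U(w)\le w+b\xi/5$ on $[0,b]$.

**Lemma 3.3.** *Let $\gamma,g\in[0,1]$ with $(1-\gamma)b\le1$. Let $w\in[0,b]$ be fixed, let $(u,w')\in[0,1]\times[0,b]$ be random, and put*

$$\Delta=u+\gamma U(w')-U(w)-g+\xi.$$

*Then $|\Delta|\le5b\le1/(8\eta^*)$ for all values of $(u,w')$. If $E[u+\gamma w']\ge w+g$, then $E[\Delta-17\eta^*\Delta^2]\ge0$.*

PROOF. With $Y=\gamma w'-w$,

$$\Delta=(u-g+Y)+\kappa\big(Y^2+2wY+\gamma(1-\gamma)w'^2\big)+\xi.$$

We have $|Y^2+2wY|\le2b|Y|$ and $0\le\gamma(1-\gamma)w'^2\le b$. Thus $|\Delta|\le2|Y|+3\le5b$, and

$$17\eta^*\Delta^2\le17\eta^*(8Y^2+18)=\kappa(Y^2+9/4).$$

The hypothesis gives $E[u-g+Y]\ge0$ and $EY\ge-1$. Hence $E\Delta\ge\kappa EY^2-2\kappa b+\xi=\kappa(EY^2+3b)$. □

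Next we show that separate contracts on individual agents hedge their joint randomness.

**Lemma 3.4.** *Let $i\in C$ and $J=(C\cup M)\setminus\{i\}$. Suppose the correct insurers of $J$ are in use and accurate. Fix $s$, $y$ and $\Delta:\mathbf A\to\mathbb R$ with $|\Delta|\le1/(8\eta^*)$. Suppose that $E[\Delta-17\eta^*\Delta^2]\ge0$ for every joint action of $Z$, when $a_i\sim y$ and $a_j\sim p_j(s)$ independently for $j\in J$. Then $I_i(s,y,f,\Delta)\ge0$ for some contracts $f$.*

PROOF. Write $\eta=\eta^*$ and $J=\{j_1,\ldots,j_m\}$. Define functions of $a_{-i}$ by

$$F_m=-E_{a_i\sim y}\,\rho_{\eta_0}(-\Delta),\qquad F_{l-1}=-\frac1{4\eta}\ln E_{a_{j_l}\sim p_{j_l}(s)}\,e^{-4\eta F_l}.$$

By (2), $|F_m|\le2E_y|\Delta|\le1/(4\eta)$. The bound $1/(4\eta)$ passes to every $F_l$.

Give the correct insurer of $j_l$ the contract $f_l=F_{l-1}-F_l$, and give all other insurers the zero contract. Then $|f_l|\le1/(2\eta)$ and $E_{p_{j_l}(s)}\,\rho_{4\eta}(f_l)=0$. By Lemma 3.1, this contract pays at least $f_l$. The expression minimized in (3) is therefore at least $F_m+\sum_lf_l=F_0$.

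The function $F_0$ depends only on the action of $Z$. By $\ln x\le x-1$, (2) and Jensen's inequality,

$$F_0=-\frac1{4\eta}\ln Ee^{-4\eta F_m}\ge E[F_m-4\eta F_m^2]\ge E[\Delta-\eta_0\Delta^2-16\eta\Delta^2]\ge0.\qquad\square$$

**The plan of *InL*.** *InL* plans for one agent $i$. We take $C=\{i\}$ and count any other learners in $Z$. It chooses a rate $\bar\eta$, a number $G\in[-1,1]$, a function $W:\mathbf A^r\to[0,1/\bar\eta]$, and $x_i,f_i$. The insurers in use are the open ones with $j\ne i$, $k\ne*$ and $\eta\le\bar\eta$. The surplus is

$$\Delta_{i,s}(a)=u_i(a)+W(s\cdot a)-W(s)-G.$$

*InL* takes a covered plan with the largest $G$. One exists by compactness, since $G=0$, $W=0$, $f_i=0$ is covered.

**Definition 2.** A payoff $g\in[0,1]$ is *sustainable with span* $b\ge1$ if some $v:\mathbf A^K\to[0,b]$ satisfies

$$g+v(s)\le\max_y\min_{a_Z}E[u_i(a)+v(s\cdot a)]$$

at every feasible $s$, where $a_i\sim y$ and $a_j\sim\pi_j(s)$ for $j\in M$.

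With $M=\emptyset$ and $K=0$, the maximin value is sustainable with $b=S=1$. With $Z=\emptyset$, the adaptive agents induce an MDP. If it is weakly communicating, its optimal gain is sustainable, with $b$ the larger of 1 and the bias span.

**Theorem 3.5.** *Let $g$ be sustainable with span $b$. With probability at least $1-\delta$, InL satisfies $\sum_{t\le T}(g-u_i(a_t))\le\Phi(T,b)$ for all $T$.*

PROOF. Work in a long epoch, on the event of Lemma 3.2. Regard $v$ as a function of the state through its last $K$ entries. We claim that $\bar\eta=\eta^*$, $G=g-\xi$ and $W=U\circ v$ extend to a covered plan. They are admissible, since $W\le2b\le1/\eta^*$.

At a state with a feasible $K$-history, apply Lemma 3.3 with $\gamma=1$, and then Lemma 3.4. At any other state, $M\neq\emptyset$ and a correct insurer has $\nu=0$. Its zero contract pays $2AL/\eta^*$, which exceeds $\rho_{\eta_0}(-\Delta_{i,s})\le10b$. So zero contracts suffice there, and the claim follows.

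The chosen plan therefore has $G\ge g-\xi$, and with its function $W$,

$$g-u_i(a_t)\le\xi-\Delta_{i,s_t}(a_t)+W(s_{t+1})-W(s_t).$$

Over a phase, the last two terms sum to at most $1/\bar\eta$. If the phase ends in a call, this is at most the caller's fee. An unfinished phase contributes at most $1/\eta_0$. By Lemma 3.2(b) and (4), the regret on any initial part of the epoch is at most $\Phi_r(b)$. Sum over epochs; the failure probabilities total at most $\delta$. □

## 4. Convergent Insured Learning (*CInL*)

*InL* treats other learners as adversaries. We now let the learners predict one another.

### 4.1. Overview

*CInL* takes $\gamma$ as a further input. It computes a plan for all $n$ agents from the public history, so all learners hold the same plan and the same balances. They do not need to recognize one another. Every agent is insured both as a follower of the plan and as an adaptive agent, and the budgets limit the harm done by whichever description is false.

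*CInL* runs Algorithm 1 with the following choices.

**Line 3.** The insurers in use are all open ones with $\eta H\le1$. Each agent $i$ has a function $W_i:\mathbf A^r\to[0,H]$ and the surplus

$$\Delta_{i,s}(a)=u_i(a)+\gamma W_i(s\cdot a)-W_i(s).$$

The plan must be covered. It must also be *maximal*: whenever $W_i(s)<H$, we require $I_i(s,y,f,\Delta_{i,s})\le0$ for all $(y,f)$. A fixed common rule selects one such plan.

**Line 9.** The pause lasts $P=\lceil Hr\rceil$ rounds. This prevents an agent from gaining much by provoking a change of plan.

### 4.2. Theoretical underpinnings

**Lemma 4.1.** *A covered maximal plan exists.*

PROOF. The triples $(x,f,W)$ form a compact convex set. Given one, let $\mu_i(s)=\max_{y,f'}I_i(s,y,f',\Delta_{i,s})$, where the insurers with model $*$ quote $x$.

Map the triple to the set of all $(x',f',W')$ with two properties, for every $i$ and $s$. First, $(x'_i(s),f'_i(s))$ attains $\mu_i(s)$. Second, $W_i'(s)$ is the projection of $W_i(s)+\mu_i(s)$ onto $[0,H]$. By continuity and concavity of $I_i$, this correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

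At a fixed point, $\mu_i(s)>0$ forces $W_i(s)=H$, so the plan is maximal. Likewise $\mu_i(s)<0$ would force $W_i(s)=0$. But then $\Delta_{i,s}\ge0$, which gives $\mu_i(s)\ge0$. So the plan is covered. □

For the rest of this section, take $b=H$ in the definitions of long epochs and $\xi$.

**Lemma 4.2.** *In a long epoch, on the event of Lemma 3.2, every $i\in C$ and every active round $t\le2^{r+1}-P$ satisfy*

$$V_i^*(h_t)\le(1-\gamma)W_i(s_t)+\xi+2^{-r}.$$

PROOF. Consider the zero-sum stochastic game on $\mathbf A^r$ in which $i$ maximizes $\sum_m\gamma^mu_i$, $Z$ minimizes it, and every other agent $j$ plays the current $p_j$ forever. Let $v:\mathbf A^r\to[0,H]$ be its value.

Whatever $i$ and $Z$ do, the pause ensures that the other learners follow the current plan in rounds $t,\ldots,t+P-1$. Since $\gamma^P\le2^{-r}$,

$$V_i^*(h_t)\le(1-\gamma)v(s_t)+2^{-r}.$$

It remains to prove that $W_i\ge v-H\xi$. Let $\underline W=U\circ v-H\xi$, so that $v-H\xi\le\underline W\le H$. Put

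$$\underline\Delta_s(a)=u_i(a)+\gamma\underline W(s\cdot a)-\underline W(s)=u_i(a)+\gamma U(v(s\cdot a))-U(v(s))+\xi.$$

The correct insurers are open, and they are in use because $\eta^*H\le1$. Apply Fact 3, Lemma 3.3 with $g=0$, and Lemma 3.4. They give, for every $s$, a pair $(y,f)$ with $I_i(s,y,f,\underline\Delta_s)\ge0$.

Suppose that $\underline W-W_i$ has a positive maximum $c$, attained at $s$. Then $W_i(s)<H$ and $\Delta_{i,s}\ge\underline\Delta_s+(1-\gamma)c$. Hence $I_i(s,y,f,\Delta_{i,s})>0$, contradicting maximality. So $W_i\ge\underline W$. □

We can now prove the main theorem.

**Theorem 4.3.** *For every population, with probability at least $1-\delta$, CInL satisfies*

$$\sum_{t\le T}\big(V_i^*(h_t)-u_i(a_t)\big)\le\Phi(T,H)\qquad\text{for all }i\in C\text{ and all }T.$$

*With $\epsilon_r=\epsilon/4$, the right side is at most $\epsilon T$ from the time (1) on. With $\epsilon_r=2^{-r/2}$, it is $\tilde O(nASH\sqrt T)$.*

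PROOF. Consider the part of a long epoch up to round $T$, on the event of Lemma 3.2. Let $T'=\min(T,2^{r+1}-P)$. The rounds after $T'$ contribute at most $P$. By Lemma 4.2, an active round $t\le T'$ contributes at most

$$\xi+2^{-r}-\Delta_{i,s_t}(a_t)+\gamma\big(W_i(s_{t+1})-W_i(s_t)\big).$$

Over a phase the last term sums to at most $H$, and the pause contributes at most $P$. For every insurer in use,

$$H+P\le H(r+2)\le HL\le L/\eta.$$

So these two costs are paid by a fee in every phase with a call by round $T'$.

What remains is at most one phase without a call, the rounds after $T'$, and the terms $2^{-r}$. Together they cost at most $H+P+1\le2L/\eta_0$. By Lemma 3.2(b) and (4), the total is at most $\xi2^r+\epsilon_r2^r\le\Phi_r(H)$. Sum over epochs. □

Taking $C=\{i\}$ and $Z=\emptyset$ gives targeted optimality. Any population can also be described by $C=\{i\}$, $M=\emptyset$ and $K=0$, which gives safety with $S=1$.

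For convergence, let $Z=\emptyset$, and let $V_i(h_t)$ be the normalized discounted payoff that $i$ expects from continuing to run *CInL*. Then $V_i^*(h_t)-V_i(h_t)\ge0$ is the most that $i$ can gain by any deviation. The learners' continuation strategies form an $\epsilon$-Nash equilibrium, given the adaptive agents, exactly when this gain is at most $\epsilon$ for all $i\in C$.

**Theorem 4.4.** *Let $Z=\emptyset$. With probability at least $1-2\delta$,*

$$\sum_{t\le T}\big(V_i^*(h_t)-V_i(h_t)\big)\le2\Phi(T,H)\qquad\text{for all }i\in C\text{ and all }T.$$

*If $\epsilon_r=2^{-r/2}$, then almost surely, for every $\epsilon>0$, the continuation strategies form an $\epsilon$-Nash equilibrium outside a set of rounds of density zero.*

PROOF. In view of Theorem 4.3, it suffices to bound the sum of $u_i(a_t)-V_i(h_t)$ over initial parts of long epochs. Put $\bar u_t=1-u_i(a_t)$ and $w_t=H(1-V_i(h_t))\in[0,H]$. Then $w_t=E[\bar u_t+\gamma w_{t+1}\mid h_t]$. Let

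$$\Delta_t=\bar u_t+\gamma U(w_{t+1})-U(w_t)+\xi.$$

Lemma 3.3 and (2) give $E[\rho_{\eta^*}(-\Delta_t)\mid h_t]\le0$. By Fact 1, the partial sums of $-\Delta_t$ are at most $L/\eta^*$ for all $i\in C$, except with probability $ne^{-L}\le\delta2^{-r-1}$. Moreover,

$$u_i(a_t)-V_i(h_t)\le(1-\gamma)U(w_t)-\bar u_t=\xi-\Delta_t+\gamma\big(U(w_{t+1})-U(w_t)\big).$$

The partial sums of the right side are at most $\xi2^r+L/\eta^*+2H\le\xi2^r+2L/\eta_0\le\Phi_r(H)$. This proves the first claim.

The failure probabilities of the epochs are summable. By Borel–Cantelli, almost surely only finitely many epochs fail. With $\epsilon_r=2^{-r/2}$, the nonnegative gains up to round $T$ then sum to $o(T)$, which proves the second claim. □

## 5. A Matching Lower Bound

The time (1) cannot be improved by more than logarithmic factors in the worst case. This holds even for one learner facing only adaptive agents of known memory. The construction adapts the slowly switching two-state example of Jaksch et al. (2010).

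**Theorem 5.1.** *Let $n\ge3$, $\gamma\in[1/2,1)$ and $0<\epsilon\le1/400$. There is a game with $A=2$ in which, for every algorithm of agent 1, some adaptive opponents with $K=1$ and $S=2^n$ force*

$$E\sum_{t\le T}\big(V_1^*(h_t)-u_1(a_t)\big)\ge2\epsilon T\qquad\text{at }T=\frac S4\Big\lfloor\frac{H}{26000\,\epsilon^2}\Big\rfloor.$$

The sum is at most $T$, so it exceeds $\epsilon T$ with probability at least $\epsilon$. Thus for $\delta<\epsilon$, time $\Omega(SH/\epsilon^2)$ is necessary. Here the factor $nA$ in (1) equals $2\log_2S$.

PROOF. The actions of agents $3,\ldots,n$ form a binary counter $c_t$, which advances by one modulo $N=2^{n-2}$ each round. Agent 2 plays a bit $m_t$, and $u_1=m_t$.

Let $\beta=24\epsilon$ and $\mu=\frac12+\beta$. Fix $\theta\in\{0,1\}^N$, and let $e_t$ indicate that agent 1's action differs from $\theta(c_t)$. Initially $m_1=1$ with probability $\mu$. In round $t+1$, agent 2 repeats $m_t$ with probability $\gamma$. Otherwise it draws a fresh bit with mean $\mu-2\beta e_t$. All opponents have memory 1, and all $2^n$ joint actions are feasible.

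Put $z_t=\mu-Em_t$. Then $z_1=0$ and $z_{t+1}=\gamma z_t+2\beta(1-\gamma)Ee_t$. So $0\le z_t\le2\beta$, and summing gives

$$\sum_{t\le T}z_t\ge2\beta\sum_{t\le T}Ee_t-2\beta H.$$

The best continuation never errs. Under it, $E[m_{t+k}\mid h_t]-\mu=\gamma^k(E[m_t\mid h_t]-\mu)$. Hence $V_1^*(h_t)=\mu+(E[m_t\mid h_t]-\mu)/(1+\gamma)$, and

$$E[V_1^*(h_t)-m_t]=\frac{\gamma z_t}{1+\gamma}\ge\frac{z_t}3.$$

Now flip one coordinate of $\theta$. This changes the conditional law of agent 2's action in at most $T/N$ of the first $T$ rounds. By convexity, each such round contributes relative entropy at most

$$\frac1H\,KL\big(\mathrm{Ber}(\tfrac12+\beta)\,\big\|\,\mathrm{Ber}(\tfrac12-\beta)\big)\le\frac{22\beta^2}{H}.$$

The total is at most $1/2$. By Pinsker's inequality, the two laws of play are within total variation $1/2$. Averaging over uniform $\theta$ therefore gives $Ee_t\ge1/4$ for every $t\le T$.

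Since $T\ge8H$, some $\theta$ has $\sum_{t\le T}z_t\ge\beta T/4$. Its expected regret is at least $\beta T/12=2\epsilon T$. □

## 6. Conclusion and Future Work

Targeted optimality, safety and convergence are special cases of one requirement: each learner should earn its robust value. *CInL* meets it in every mix of learners, adaptive agents and arbitrary agents, with no bound on memory and in nearly optimal time.

Two questions remain. Our plans range over all $r$-histories and need a fixed-point solver, so it is natural to ask when they can be computed efficiently. Also, the robust value is an individual benchmark. We do not know whether the learners can reach Pareto-efficient outcomes as a group at the same rate.

## References

Appel, A. and Kosoy, V. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

Azar, M., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

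Bowling, M. and Veloso, M. Convergence of gradient dynamics with a variable learning rate. In *ICML*, 2001.

Chakraborty, D. and Stone, P. Convergence, targeted optimality, and safety in multiagent learning. In *ICML*, 2010.

Chakraborty, D. and Stone, P. Multiagent learning in the presence of memory-bounded agents. *Auton. Agents Multi-Agent Syst.*, 2014.

Conitzer, V. and Sandholm, T. AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. *Mach. Learn.*, 2007.

Cover, T. and Thomas, J. *Elements of Information Theory*, 2nd edition, 2006.

Fink, A. Equilibrium in a stochastic n-person game. *J. Sci. Hiroshima Univ.*, 1964.

Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 2010.

Kalai, E. and Lehrer, E. Rational learning leads to Nash equilibrium. *Econometrica*, 1993.

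Kardeş, E., Ordóñez, F., and Hall, R. Discounted robust stochastic games and an application to queueing control. *Oper. Res.*, 2011.

Kosoy, V. Forecasting using incomplete models. arXiv:1705.04630, 2017.

Leike, J., Taylor, J., and Fallenstein, B. A formal solution to the grain of truth problem. In *UAI*, 2016.

Liu, Q., Yu, T., Bai, Y., and Jin, C. A sharp analysis of model-based reinforcement learning with self-play. In *ICML*, 2021.

Liu, S. and Su, H. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.

Maillard, O., Nguyen, P., Ortner, R., and Ryabko, D. Optimal regret bounds for selecting the state representation in reinforcement learning. In *ICML*, 2013.

Masoumian, A. and Wright, J. Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069, 2024.

Oesterheld, C., Demski, A., and Conitzer, V. A theory of bounded inductive rationality. arXiv:2307.05068, 2023.

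Pacchiano, A., Dann, C., Gentile, C., and Bartlett, P. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

Powers, R., Shoham, Y., and Vu, T. A general criterion and an algorithmic framework for learning in multi-agent systems. *Mach. Learn.*, 2007.

Shafer, G. and Vovk, V. *Probability and Finance: It's Only a Game!*, 2001.

Shapley, L. Stochastic games. *Proc. Natl. Acad. Sci.*, 1953.

Sun, X. and Wang, Y. Online security learning in cooperative multi-agent systems under hidden Byzantine attacks. arXiv:2608.06520, 2026.

Wei, C.-Y., Hong, Y.-T., and Lu, C.-J. Online reinforcement learning in stochastic games. In *NIPS*, 2017.

Zamir, G., Zurek, M., and Chen, Y. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
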